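# Sequential Sensing Over a Finite Horizon: Locating the Optimal Thresholds, and a Policy That Loses at Most One Resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sensor examines $N$ resources in unknown binary states, and a resource that is put to use earns a reward or a penalty until a deadline $L$. Ferrari, Zhao and Scaglione proved that the optimal stopping rule has two thresholds per resource, but left the thresholds and the selection rule undetermined. We show that the resources interact essentially through one sequence of prices for sensor time. Under a regularity condition, these prices give the exact optimal utilization threshold to within $O(L^{-1/7})$, uniformly in the number of resources and in their beliefs. They also give a two-threshold policy with an explicit selection rule whose loss, on every instance, is at most the value $L\max_i r_i$ of one resource. For regular instances with finite alphabets, both are computable in polynomial time. When $L=N$, the policy earns a fraction $1-O(1/N)$ of the optimum, whereas single-resource thresholds earn a fraction $O(1/\log N)$.

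## I. Introduction

A sensor has $L$ slots in which to examine $N$ resources, each of which is good or bad. Once utilized, resource $i$ earns $r_i$ per remaining slot if it is good and costs $\rho_i$ per remaining slot if it is bad. A further measurement improves one decision and delays all those waiting behind it. The right amount of evidence for one resource therefore depends on all the others.

Ferrari, Zhao and Scaglione [1] introduced this problem and proved that it is optimal to decide on a resource when its belief leaves an interval [1, Theorem 1]. They placed the upper endpoint between $\rho_i/(\rho_i+r_i)$ and the threshold of the single-resource problem. This range does not shrink as $L$ grows. They also proposed a heuristic based on single-resource thresholds, with no a priori guarantee for finite $L$.

### A. Main Results

Section II states the model. In Section III-A we solve a single-resource problem in which samples have time-varying prices and a test can be paused. Its solution has two thresholds, $a_k^i$ for pausing and $b_k^i$ for utilizing. With suitable prices we obtain two results.

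- **A near-optimal policy (Theorem 1).** Each resource follows its thresholds on a private clock, and the sensor serves the smallest clock. The loss is at most $L\max_i r_i$, for all $N$, $L$, priors, penalties and observation laws.
- **The exact threshold (Theorem 2).** Under a regularity condition, the upper threshold of [1, Theorem 1] equals $b_0^i+O(L^{-1/7})$, where $L$ is the remaining horizon. The same prices determine each resource's marginal value and constrain the optimal selection rule.

Section III-D treats computation. Section IV compares the policy with the heuristic of [1].

### B. Related Work

Two-threshold tests go back to Wald [2]. For several processes sharing a sensor, Cohen, Zhao and Swami [3] derive index rules when tests cannot be interrupted. Cohen and Zhao [4] and Xing and Fellouris [5] allow switching. They prove first-order optimality for a fixed number of processes as the error probabilities vanish. Alizamir, de Véricourt and Sun [6] study how queue length affects thresholds in a diagnostic service. Our bounds are uniform in $N$ and do not require small error probabilities.

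Relaxing a sensing constraint to hold in expectation is due to Whittle [7]. With a fixed horizon and a constant fraction of the arms played in each period, the resulting gap per arm is $O(N^{-1/2})$ [8]. Faster rates are known under non-degeneracy [9] or uniqueness [10] assumptions. These results do not cover a single sensor and a horizon growing with $N$. For related single-play problems, [11]–[13] give constant-factor approximations.

We borrow from [11], [12] the idea of running independent single-arm plans in the order of their time labels. The completion-time estimate in Theorem 1 is the one used for randomized rounding in scheduling [14], [15]. The occupation-measure argument in Appendix B is standard [16]. To our knowledge, the threshold structure under convex prices, the one-resource guarantee for this problem, and the location of the exact threshold are new.

## II. Problem Formulation

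### A. Problem Statement

The states $s_i\in\{0,1\}$ are independent, and $0$ means good. Given the states, observations are independent, and those of resource $i$ have density $f^i_{s_i}$. Let $\omega_i[k]$ be the posterior probability of $s_i=0$ at time $k$.

At each time $k=0,\dots,L-1$, a policy irrevocably utilizes or discards any of the pending resources. If some remain, it senses one of them during slot $k$ at cost $c>0$. All decisions are due by time $L-1$, and $L\ge2$. For $r_i,\rho_i>0$, put

$$g_i(\omega)=r_i\omega-\rho_i(1-\omega),\qquad \bar r=\max_i r_i,\qquad \kappa=\min\{c/L,\bar r\}.$$

Let $\tau_i$ be the decision time of resource $i$ and $n_i$ its number of samples. Set $Y_i=g_i(\omega_i[\tau_i])$ if it is utilized, and $Y_i=0$ otherwise. The expected utility of a policy $\pi$ is

$$U(\pi)=\mathbb E\sum_i\big[(L-\tau_i)Y_i-cn_i\big],$$

and $V^*$ is its maximum. Optimal policies have $Y_i\ge0$.

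Theorem 1 needs no further assumption. Other results use the following condition.

**(R)** For some $R>1$ and all $i$, we have $c,r_i,\rho_i\in[1/R,R]$ and $\beta_i:=\int\sqrt{f_0^if_1^i}\le1-1/R$.

Throughout, $C$ denotes a positive constant that depends only on $R$ and may change between occurrences. We drop the index $i$ when only one resource is involved. The expectation of $v$ after one Bayes update is

$$\mathcal Pv(\omega)=\int v(\Pi)\,\big(\omega f_0+(1-\omega)f_1\big),\qquad \Pi=\frac{\omega f_0}{\omega f_0+(1-\omega)f_1}.$$

### B. The POMDP and Marginal Values

A state $z=(\boldsymbol\omega,\mathcal A,k)$ of the partially observable Markov decision process lists the beliefs, the pending set and the time. Let $V(z)$ be its optimal value, $z_0$ the initial state, and $z\setminus i$ the state with $i$ removed. The marginal value of $i$ is

$$M_i(z)=V(z)-V(z\setminus i).$$

With the other beliefs fixed, the upper threshold $\nu_0^i$ of [1, Theorem 1] is the least $\omega_i$ at which immediate utilization is optimal, that is, at which $M_i(z)=(L-k)g_i(\omega_i)$.

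**Remark 1.** The lower threshold can be taken to be the single-resource one. Below that threshold, discarding is optimal by [1, Lemma 3]. Above it, keeping the resource is free if another is sensed, and discarding it is suboptimal if none is. The threshold that remains to be found is $\nu_0^i$.

Take an optimal policy from $z$, and let $n_i(t)$ count its samples of $i$ in slots before $t$. Delete these slots and simulate the observations of $i$. This gives a randomized policy $\pi'$ for $z\setminus i$, and

$$V(z)=\mathbb E[(L-\tau_i)Y_i-cn_i]+U(\pi')-Q,\qquad Q=\mathbb E\sum_{j\ne i}Y_j\,n_i(\tau_j)\ge0.\tag{1}$$

Define $I_i=\{\omega:\min\{r_i\omega,\rho_i(1-\omega)\}\ge\kappa\}$.

**Lemma 1.** *We have $(L-k)g_i^+(\omega_i)\le M_i(z)\le(L-k)r_i\omega_i$, and an optimal action senses $i$ only if $\omega_i\in I_i$. Under (R), any rule that samples $i$ only in $I_i$ satisfies*

$$\mathbb E\,n_i^2\le C\log^2L\;\,\mathbb P(n_i\ge1),\tag{2}$$

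*and for every integer $n\ge0$,*

$$\mathcal P^ng^+(\omega)\ge r\omega-R\beta^n.\tag{3}$$

*Proof.* Deciding on $i$ at once gives the lower bound. The upper bound follows from (1), because $U(\pi')\le V(z\setminus i)$ and $\mathbb EY_i\le r_i\omega_i$. It improves by $c$ if $i$ is sensed at $z$. Since $g^+(\omega)=r\omega-\min\{r\omega,\rho(1-\omega)\}$, sensing forces $\omega_i\in I_i$.

The function $v(\omega)=\sqrt{\omega(1-\omega)}$ satisfies $\mathcal Pv=\beta v$ and $\min\{r\omega,\rho(1-\omega)\}\le Rv$. This gives (3). On $I_i$ we have $v\ge1/(R^2L)$. Markov's inequality, applied from the first sample, yields $\mathbb P(n_i>l\mid n_i\ge1)\le R^2L\beta^l$. This gives (2). ∎

## III. Sensing With Prices

### A. The Priced Single-Resource Problem

A *plan* controls one resource and a private clock $k$. It has three actions:

- *sample*, which updates the belief and leaves the clock unchanged;
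- *wait*, which advances the clock by one;
- *utilize*, which ends the plan.

Reaching clock $L$ discards the resource. Let $u$ be the final clock, $Y$ the value of $g$ at utilization (zero on discarding), and $n$ the number of samples. Let $n(k)$ count the samples with clock at most $k$. A plan may use independent randomization and must have $\mathbb En<\infty$.

Call prices $\lambda_0,\dots,\lambda_L$ *admissible* if they form a convex sequence with

$$\lambda_L=0,\qquad \kappa\le\lambda_k-\lambda_{k+1}\le\bar r.$$

The *payoff* of a plan is $(L-u)Y$, less $\lambda_k$ for each sample taken at clock $k$. With $W_L=0$, the Bellman equation is

$$W_k=\max\{(L-k)g,\ W_{k+1},\ S_k\},\qquad S_k=-\lambda_k+\mathcal PW_k.\tag{4}$$

**Lemma 2.** *For admissible prices, the maximal expected payoff $W_k(\omega)$ solves (4), is convex in $\omega$, and satisfies*

$$(L-k)g^+(\omega)\le W_k(\omega)\le(L-k)r\omega.\tag{5}$$

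*A plan is optimal if and only if it almost surely takes only maximizing actions. Optimal plans sample only in $I$ and have $Y\ge0$ and $\mathbb En\le L\bar r/\kappa$.*

*There are thresholds $a_k\le b_k$, with $b_0\le\dots\le b_{L-1}$, such that the unique maximizing action is to wait if $\omega<a_k$, to sample if $a_k<\omega<b_k$, and to utilize if $\omega>b_k$.*

*Proof.* See Appendix A. ∎

A *threshold plan* follows this rule. At a threshold, it chooses among the maximizing actions with probabilities that depend only on the clock and on which threshold was hit.

### B. A Low Complexity Threshold Policy

Every policy induces a plan for each resource. A sample in slot $t-1$ gets clock $t$, and so does a utilization at time $t$. The other resources supply the randomization. Hence $V^*\le\overline V$, where

$$\overline V=\sup_{\text{plans}}\Big\{\sum_i\mathbb E[(L-u_i)Y_i-cn_i]\ :\ \sum_i\mathbb E\,n_i(k)\le k\ \text{ for }0\le k<L\Big\}.\tag{6}$$

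**Lemma 3.** *There are admissible prices for which (6) is attained by threshold plans and*

$$\sum_{t\ge1}\lambda_t+\sum_iW_0^i(\omega_i[0])\le\overline V+cL.$$

*Proof.* See Appendix B, where the prices are built from the Lagrange multipliers of (6). ∎

Fix these prices and plans for the rest of this section.

> **Algorithm 1: Smallest clock first**
>
> Start all clocks at zero and randomize the plans independently. At each time:
>
> 1. Run each pending plan until it utilizes, discards or requests a sample. Carry out its decision immediately. A request stays open until it is served.
> 2. If requests remain and the time is less than $L-1$, sense the requesting resource with the smallest clock, breaking ties by index. At time $L-1$, discard what remains.

**Theorem 1.** *For every instance, Algorithm 1, denoted by $\hat\pi$, satisfies*

$$\overline V-\bar rT\le U(\hat\pi)\le V^*\le\overline V,$$

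*where $T=\sum_i\mathbb En_i\le L-1$ is the expected total number of samples in the plans.*

*Proof.* First ignore the deadline and run all plans to completion. The complete runs are independent across resources, because the scheduler affects only when they are executed.

While $i$ is pending, it has an open request with clock at most $u_i$. Every sample served during that period therefore has clock at most $u_i$, so

$$\tau_i\le n_i+\sum_{j\ne i}n_j(u_i).$$

Multiply by $Y_i\ge0$ and condition on the run of $i$. Independence and the constraints in (6) give

$$\mathbb E[Y_i\tau_i]\le\mathbb E[Y_in_i]+\mathbb E[Y_iu_i]\le\bar r\,\mathbb En_i+\mathbb E[Y_iu_i].$$

Thus $\mathbb E\sum_i[(L-\tau_i)Y_i-cn_i]\ge\overline V-\bar rT$. Enforcing the deadline removes only sensing costs and terms $(L-\tau_i)Y_i\le0$. ∎

### C. The Optimal Stopping Rule

The error in Theorem 1 is as large as the value of one resource, so that theorem alone says nothing about any single optimal decision. To reach a single decision, we magnify its effect on the other resources by a factor $m$. This divides the error by $m$. Define

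$$D(z)=\sum_{t>k}\lambda_t+\sum_{j\in\mathcal A}W_k^j(\omega_j),\qquad \Gamma(z)=D(z)-V(z).$$

Applying Lemma 2 to the induced plans shows that $\Gamma\ge0$. By Lemma 1 and (5),

$$|\Gamma(z)-\Gamma(z\setminus j)|\le\bar rL\qquad(j\in\mathcal A).\tag{7}$$

**Lemma 4.** *Let $m\ge1$ be an integer. If $\bar n$ is the expected sample count of an optimal priced plan for $i$, then*

$$M_i(z_0)\ge W_0^i(\omega_i[0])-\bar rm-\Big(\bar r+c+\frac{\Gamma(z_0\setminus i)}m\Big)\bar n.\tag{8}$$

*If an optimal policy from $z$ induces on $i$ a plan with expected payoff $J_i$ and $n_i$ samples, then*

$$M_i(z)\le J_i+\bar rm\,\mathbb En_i^2+\frac{\Gamma(z\setminus i)}m.\tag{9}$$

*Proof.* See Appendix C. ∎

We also need to know how quickly the preference between actions changes near $b_0$. Put $H=\max_{0\le j\le L}S_j-Lg$, with $S_L=0$. Then $W_0=Lg+H^+$.

**Lemma 5.** *Under (R), $H$ is positive below $b_0$, zero at $b_0$ and negative above it, and*

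$$|H(\omega)|\ge\frac{L\,|\omega-b_0|}{C\log L}.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Assume (R). For every $N$, every vector of priors and every resource $i$, the following hold at $z_0$.*

*(a) The exact optimal threshold satisfies $|\nu_0^i-b_0^i|\le CL^{-1/7}$.*

*(b) The marginal value satisfies $|M_i(z_0)-W_0^i(\omega_i[0])|\le C\sqrt L\log L$.*

*(c) If an optimal action senses $i$, then $S_1^i(\omega_i[0])\ge W_0^i(\omega_i[0])-C\sqrt L\log L$.*

A state at time $k$ is the initial state of an instance with horizon $L-k$. The theorem therefore applies at later states too, with the prices of that instance.

*Proof.* Lemma 3 and Theorem 1 give $\Gamma(z_0)\le2RL$. We use only admissibility and the weaker bound $\Gamma(z_0)\le3RL$. Keep the prices fixed and let $\omega=\omega_i[0]$ vary. By (7), $\Gamma(z_0)$ and $\Gamma(z_0\setminus i)$ remain at most $CL$. We may assume that $L$ exceeds a constant depending on $R$. Write $\ell=\log L$ and $\eta=L^{-1/7}$.

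*Parts (b) and (c).* Use (2), with $m=\lceil\sqrt L\rceil$ in (8) and $m=\lceil\sqrt L/\ell\rceil$ in (9). This gives

$$W_0^i(\omega)-C\sqrt L\,\ell\le M_i(z_0)\le J_i+C\sqrt L\,\ell.$$

Always $J_i\le W_0^i(\omega)$, and $J_i\le S_1^i(\omega)$ if $i$ is sensed in slot $0$.

*Lower bound in (a).* If $\omega\le b_0^i-\eta$, part (b) and Lemma 5 give

$$M_i(z_0)-Lg_i(\omega)\ge\frac{L\eta}{C\ell}-C\sqrt L\,\ell>0.$$

Immediate utilization is then not optimal, so $\nu_0^i\ge b_0^i-\eta$.

*Upper bound in (a).* Let $\omega\ge b_0^i+\eta$. Since $g_i(b_0^i)\ge0$, and by Lemma 5,

$$\gamma:=g_i(\omega)\ge\eta/R,\qquad \delta:=-H(\omega)\ge\frac{L\eta}{C\ell}.$$

Suppose that some optimal action at $z_0$ leaves $i$ pending. Continue optimally through states $z_1,z_2,\dots$. We show that $i$ is not sensed for a long time, and then that waiting this long is unprofitable. Set

$$m=\lfloor L\eta/\ell^4\rfloor,\qquad k_1=\lfloor L\eta^2/\ell^6\rfloor.$$

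Consider a time $k\le k_1$ at which $i$ is pending and has not been sampled. Define $A_k=M_i(z_k)-(L-k)\gamma$, which lies in $[0,\bar rL]$. If $i$ is never sampled, its induced plan has payoff at most $(L-k)\gamma$. If its first sample has clock $t$, its conditional expected payoff is at most $S_t^i(\omega)\le L\gamma-\delta$. For large $L$, both $\bar rk_1$ and $C\bar rm\ell^2$ are at most $\delta/4$. Hence (9) and (2) give

$$0\le A_k\le\frac{\Gamma(z_k\setminus i)}m-\frac\delta2\,\mathbb P(n_i\ge1\mid z_k).\tag{10}$$

Next we control $\Gamma$ along the trajectory. Let $x_k$ be the utility of the decisions made at time $k$, and suppose that sensing continues. Optimality and (4) give, conditionally on the action,

$$V(z_k)=x_k-c+\mathbb EV(z_{k+1}),\qquad D(z_k)\ge x_k+\mathbb ED(z_{k+1}).$$

So $\Gamma(z_k)$ is a supermartingale. Given the action, only one belief in $z_{k+1}$ is random. By (7), $\Gamma(z_{k+1})$ then ranges over an interval of length at most $2\bar rL$. The Doob decomposition gives

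$$\Gamma(z_k\setminus i)\le CL+Z_k,\tag{11}$$

where $Z$ is a martingale with $Z_0=0$ and increments bounded by $2\bar rL$.

For $k\le k_1$, (11) implies $\Gamma(z_k\setminus i)/m\le CLk_1/m\le CL\eta/\ell^2<\delta/2$. By (10), the policy cannot sense $i$ in any slot $k\le k_1$.

Let $\sigma=\min\{\tau_i,k_1\}\ge1$. The actions before time $\sigma$ are also feasible without $i$, so $M_i(z_0)\le\mathbb EM_i(z_\sigma)$. Therefore

$$0\le A_0\le\mathbb E[A_\sigma-\gamma\sigma].$$

If $\tau_i\le k_1$, then $A_\sigma=0$. Thus $A_\sigma-\gamma\sigma\le-\gamma$ unless $A_\sigma>\gamma(k_1-1)$. By (10) and (11), this exception requires

$$Z_\sigma>m\gamma(k_1-1)-CL\ge m\gamma k_1/2.$$

Azuma's inequality bounds its probability by

$$\exp\Big(-\frac{m^2\gamma^2k_1}{CL^2}\Big)\le\exp\Big(-\frac{L^{1/7}}{C\ell^{14}}\Big).$$

We obtain $0\le-\gamma+\bar rL\exp(-L^{1/7}/(C\ell^{14}))$, which is false for large $L$. So every optimal action decides on $i$ at once, and it utilizes $i$ because $\gamma>0$. Hence $\nu_0^i\le b_0^i+\eta$. ∎

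### D. Computation

**Proposition 1.** *Assume (R), finite observation alphabets and rational data. In time polynomial in the input length, $L$ and $R$, one can compute a policy with utility at least $V^*-\bar rL$, and compute every $\nu_0^i$ at $z_0$ to within $CL^{-1/7}$.*

*Proof.* See Appendix E. ∎

## IV. Application: Many Channels in One Frame

In spectrum sensing, the number of channels can be comparable to the number of slots in a frame. The following guarantee holds for any ratio between them.

**Corollary 1.** *Assume (R), $\omega_i[0]\ge1/R$ for all $i$, and $L\ge C$. Then*

$$1-\frac{U(\hat\pi)}{V^*}\le C\min\Big\{\frac{\log L}L,\ \frac1{\min\{N,L\}}\Big\}.$$

*Proof.* By (2), $T\le\min\{L,CN\log L\}$. By (3), a constant number $n_0$ of samples gives $\mathcal P^{n_0}g_i^+(\omega_i[0])\ge1/(2R^2)$. Testing $\min\{N,\lfloor L/(2n_0)\rfloor\}$ resources in this way shows that $V^*\ge L\min\{N,L\}/C$. Now apply Theorem 1. ∎

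Algorithm 2 of [1], as stated there, utilizes a resource only above its single-resource threshold. This can forfeit almost all of the utility.

**Proposition 2.** *Take $N$ copies of a fixed resource satisfying (R), with $0<\omega[0]<1$ and $\mathrm{KL}(f_0\|f_1)<\infty$. Let $L=N\to\infty$. A policy that utilizes only at or above the single-resource upper threshold earns $O(V^*/\log N)$. Algorithm 1 earns $(1-O(1/N))V^*$.*

*Proof.* Suppose that immediate utilization is optimal for a single resource with $L'$ slots left. By (3),

$$L'g(\omega)\ge(L'-n)(r\omega-R\beta^n)-cn\qquad(n<L').$$

Taking $n$ of order $\log L'$ gives $1-\omega=O(\log L'/L')$.

Let $G_i$ be the event that $i$ is utilized by time $L-\sqrt L$. On $G_i$, its posterior probability of being bad is $O(L^{-1/3})$, so $\mathbb P(G_i\mid s_i=1)=O(L^{-1/3})$. Wald's identity and data processing give

$$\mathrm{KL}(f_0\|f_1)\,\mathbb E[n_i\mid s_i=0]\ge\mathbb P(G_i\mid s_i=0)\log\frac1{\mathbb P(G_i\mid s_i=1)}-\log2.$$

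Since $\sum_i\mathbb E[n_i\mid s_i=0]\le L/\omega[0]$, we get $\sum_i\mathbb P(G_i\mid s_i=0)=O(N/\log N)$. The utility is therefore $O(N^2/\log N+N^{3/2})$. Corollary 1 and its proof give $V^*=\Theta(N^2)$ and the claim for Algorithm 1. ∎

## V. Conclusions

One convex price sequence locates the utilization threshold of [1, Theorem 1], uniformly in the number of resources. It also yields a threshold policy within one resource's value of the optimum. Both results are approximations with proved errors, and neither gives the optimal policy in closed form. The additive guarantee is weak when one resource carries most of the value. We do not claim that the exponent $1/7$ is sharp.

## Appendix

### A. Proof of Lemma 2

Start from $W_k=(L-k)g^+$ and iterate the map $W'\mapsto W$ given by

$$S_j=-\lambda_j+\mathcal PW'_j,\qquad B_k=\max_{k\le j\le L}S_j,\qquad W_k=\max\{(L-k)g,B_k\}.$$

Here $S_L=W_L=0$. The following properties hold initially, and we show that they are preserved.

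1. $W_k$ is convex and satisfies (5).
2. $W_k/(L-k)$ is nondecreasing in $k<L$.
3. $\Delta_k:=W_k-W_{k+1}\ge0$, and $\Delta_k(\omega)/\omega$ is nondecreasing on $(0,1]$.

*Property 1.* Write $\hat v(x,y)=(x+y)v(x/(x+y))$, which is convex when $v$ is. Since $\mathcal Pv(\omega)=\int\hat v(\omega f_0,(1-\omega)f_1)$, the operator $\mathcal P$ preserves convexity. It preserves (5) by Jensen's inequality and the martingale property of beliefs. Property 1 follows. Convexity and (5) also make all these functions continuous on $[0,1]$.

*Property 2.* Convexity of $\lambda$ and $\lambda_L=0$ make $\lambda_k/(L-k)$ nonincreasing. Thus $S_k/(L-k)$ is nondecreasing in $k$. For $k\le L-2$, each term of

$$\frac{W_k}{L-k}=\max\Big\{g,\ \frac{S_k}{L-k},\ \frac{W_{k+1}}{L-k}\Big\}$$

is then at most $W_{k+1}/(L-k-1)$.

The function $E_k=W_k-(L-k)g$ is convex, nonnegative and zero at $1$. It is therefore nonincreasing. For $k<L$, its zero set is an interval $[b_k,1]$ with $b_k>0$. Property 2 shows that $b_k$ is nondecreasing.

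*Property 3.* Nonnegativity is immediate. If $v(0)=0$, then

$$\frac{\mathcal Pv(\omega)}\omega=\int_{\{f_0>0\}}\frac{v(\Pi)}{\Pi}\,f_0.$$

Since $\Pi$ is nondecreasing in $\omega$, the operator $\mathcal P$ preserves monotonicity of $v(\omega)/\omega$. For $j>k$, it follows that

$$\frac{S_k-S_j}\omega=-\frac{\lambda_k-\lambda_j}\omega+\frac{\mathcal P(W'_k-W'_j)}\omega$$

is strictly increasing. So is $F_k/\omega$, where $F_k=S_k-B_{k+1}=\min_{j>k}(S_k-S_j)$.

Below $b_k$, we have $W_k=B_k$ and $W_{k+1}=B_{k+1}$, so $\Delta_k=F_k^+$. By continuity this also holds at $b_k$. On $[b_k,1]$,

$$\frac{\Delta_k}\omega=r+\rho-\frac{\rho+E_{k+1}}\omega,$$

which is strictly increasing. This proves Property 3.

The iterates increase to a solution of (4) with Properties 1–3. The calculations above then apply with $W'=W$.

*Thresholds.* The zero set of $\Delta_k$ is an interval $[0,a_k]$, and strict increase on $[b_k,1]$ gives $a_k\le b_k$. Waiting is maximizing exactly on $[0,a_k]$, and utilizing exactly on $[b_k,1]$.

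If $a_k>0$, then $F_k(a_k)\le0$. Also $F_k(0)\le-\lambda_k$. Hence $F_k<0$ below $a_k$, and sampling is not maximizing there. The convex function $S_k-(L-k)g$ is nonpositive at $b_k$ and equals $-\lambda_k$ at $1$. So sampling is not maximizing above $b_k$.

*Optimality.* Telescoping the bounded function $W$ along any plan shows that its expected payoff equals the initial value of $W$ minus the expected total slack of its actions in (4). For a rule that takes only maximizing actions, telescoping up to a bounded number of steps and passing to the limit gives $\kappa\,\mathbb En\le L\bar r$. Such a rule is thus a plan, and it attains $W$.

Where sampling is maximizing, (5) gives $(L-k)g^+\le(L-k)r\omega-\lambda_k$, so $\omega\in I$. Where utilizing is maximizing, $(L-k)g=W_k\ge0$. ∎

### B. Proof of Lemma 3

*Attainment.* For a finite action string $\alpha$, let $q_\alpha$ be the conditional probability, given the resource's observation sequence, that a plan begins with $\alpha$. It takes values in $[0,1]$ and depends only on the observations drawn before the last action of $\alpha$. Also $q_\emptyset=1$, and $q_\alpha=\sum_xq_{\alpha x}$ for nonterminal $\alpha$. Conversely, any such family defines a rule through the ratios $q_{\alpha x}/q_\alpha$.

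These conditions are preserved under weak $L^2$ limits. Take a diagonal subsequence of a maximizing sequence in (6) along which every $q_\alpha$ converges weakly. Each $\mathbb En(k)$ is a sum of nonnegative terms $\mathbb Eq_\alpha$, so it is lower semicontinuous. The reward converges: finitely many strings have at most $m$ samples, and the others contribute at most $L(r+\rho)\mathbb P(n>m)\le L^2(r+\rho)/m$ in absolute value. The limit is therefore feasible and optimal.

*Multipliers.* Restrict attention to plans with no samples at clock $0$. Mixing plans makes the achievable set of objective and constraint values convex. Never sampling satisfies the remaining constraints strictly. The Lagrange multiplier theorem under Slater's condition [17, §8.3] gives $\mu_1,\dots,\mu_{L-1}\ge0$ with

$$\overline V=\sum_kk\mu_k+\sum_iw_i.$$

Here $w_i$ is the best expected payoff of such a plan at the prices $p_k=c+\sum_{j\ge k}\mu_j$. Every optimal solution of (6) attains each $w_i$.

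*Convex prices.* Put $p_L=0$, and let $\hat p$ be the greatest convex minorant of $p$ on $\{1,\dots,L\}$. Let $k_0$ be the first index with $\hat p_{k_0}-\hat p_{k_0+1}\le\bar r$, or $L$ if there is none. It is an endpoint or a vertex, so $\hat p_{k_0}=p_{k_0}$. Define

$$\lambda_k=\hat p_k\quad(k\ge k_0),\qquad \lambda_k=\hat p_{k_0}+\bar r(k_0-k)\quad(0\le k<k_0).$$

Because $\hat p_k\ge c(L-k)/L$, these prices are admissible. Also $\lambda_k\le p_k$ for $k\ge1$, so $w_i\le W_0^i(\omega_i[0])$.

For the reverse inequality, take any plan. If it is about to take its first sample at a clock $k<k_0$, replace the clock $t$ of that action and of every later action by $\max\{t,k_0\}$. This saves at least $\bar r(k_0-k)$ in prices and loses at most that much reward.

Next draw an independent $\xi$, uniform on $(0,1)$. Let $s<s'$ be consecutive points of $\{k\ge k_0:\lambda_k=p_k\}$. Move each clock $t\in[s,s']$ to $s'$ if $\xi<(t-s)/(s'-s)$, and to $s$ otherwise. This map is nondecreasing, so it defines a plan. Actions moved to $L$ have zero price and reward and are dropped.

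The new clock has mean $t$. Since $\lambda$ is affine on $[s,s']$, its $p$-price has mean $\lambda_t$. The new expected payoff at prices $p$ thus equals the previous one at prices $\lambda$.

Hence $w_i=W_0^i(\omega_i[0])$, and the optimal plans in (6) are optimal at prices $\lambda$. The stated inequality follows from $\sum_{t\ge1}\lambda_t\le c(L-1)+\sum_kk\mu_k$.

*Ties.* By Lemma 2, each optimal plan follows the threshold rule away from finitely many states. At each of those states, choose actions with probabilities proportional to the plan's expected numbers of uses. If the state is never visited, choose any maximizing action.

Let $K$ be the resulting kernel on nonterminal states, $e$ the initial point mass, and $\zeta$ the finite expected-visit measure of the original plan. Then $\zeta=e+\zeta K$. By Lemma 2 the new rule terminates from every state, so $\zeta K^j\to0$ and $\zeta=\sum_jeK^j$. The threshold plan has the same state-action frequencies as the original plan, and hence the same objective and constraint values. ∎

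### C. Proof of Lemma 4

We use the fact that changing the clocks of an induced plan, in an order-preserving way that depends only on the past, gives another plan.

*Proof of (8).* Let $\pi'$ be optimal for $z_0\setminus i$, and put $\Phi_t=\mathbb E\sum_{j\ne i}Y_j\mathbf 1\{\tau_j>t\}$ under $\pi'$. Fix $k<L$. In the induced plans, replace each action's clock $t>k$ by $\max\{k,t-m\}$. The expected reward increases by at least $m\Phi_{k+m}$. The total price is at most $\sum_{t\ge1}\lambda_t+m\lambda_k$. The total expected payoff cannot exceed $\sum_{j\ne i}W_0^j(\omega_j[0])$, so

$$\Phi_{k+m}\le\lambda_k+\Gamma(z_0\setminus i)/m.\tag{12}$$

Now run $\pi'$ together with an independent optimal priced plan for $i$. After $\pi'$ makes its decisions at its own time $k+m$, suspend it and execute the clock-$k$ actions of the plan. If $\pi'$ ends earlier, execute the rest of the plan at once.

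If $i$ is utilized, this happens by time $u+m+n$. By independence, each sample at clock $k$ costs the other resources $\Phi_{k+m}$ in expectation. As in Theorem 1, enforcing the deadline removes only nonpositive terms. Writing $t_1,\dots,t_n$ for the sample clocks,

$$M_i(z_0)\ge\mathbb E\Big[(L-u)Y-\bar r(m+n)-cn-\sum_l\Phi_{t_l+m}\Big].$$

Substituting (12) gives (8).

*Proof of (9).* Use $\pi'$ and $Q$ from (1). Let $t_1<\dots<t_n$ be the clocks of the samples of $i$, and set $\lambda_t=0$ for $t>L$. In the plans induced on the other resources, replace clock $t$ by $t+(m-1)n_i(t)$, discarding the resource if this reaches $L$. Each sample of $i$ now occupies $m$ slots. The expected reward of the other plans is at least $U(\pi')-mQ$.

Their samples have distinct clocks greater than $k$. For each $l$, these clocks avoid the $m$ integers from $t_l+(m-1)(l-1)$ to $t_l+(m-1)l$. Each of those integers has price at least $\lambda_{t_l}-\bar rmn$. Bounding the expected payoffs by Lemma 2 gives

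$$U(\pi')-mQ\le D(z\setminus i)-m\,\mathbb E\sum_l\lambda_{t_l}+\bar rm^2\,\mathbb En^2.$$

Divide by $m$ and substitute the resulting bound on $-Q$ into (1):

$$V(z)\le J_i+\bar rm\,\mathbb En^2+\Big(1-\frac1m\Big)U(\pi')+\frac{D(z\setminus i)}m.$$

Since $U(\pi')\le V(z\setminus i)$, (9) follows. ∎

### D. Proof of Lemma 5

The function $H$ is convex, continuous, positive below $b_0$ and zero at $b_0$. Moreover $H(1)=-d$, where

$$d=\min_{0\le j\le L}(\lambda_j+jr)\ge\min\{\kappa L,r\}\ge1/R.$$

Thus $b_0<1$. Convexity gives the stated signs and $|H(\omega)|\ge d\,|\omega-b_0|/(1-b_0)$.

Let $j$ attain the minimum. From belief $b_0$, wait until clock $j$, take $n\ge1$ samples and decide optimally. If $j=L$, simply discard. By (3),

$$Lg(b_0)=W_0(b_0)\ge(L-j)(rb_0-R\beta^n)-n\lambda_j.$$

Hence $L\rho(1-b_0)\le nd+LR\beta^n$. Taking $n=\lceil C\log L\rceil$ gives $1-b_0\le Cd\log L/L$. ∎

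### E. Proof of Proposition 1

*Rounding.* Let $h=1/\lceil8R^3NL^3\rceil$. For each symbol with $f_0f_1>0$, divide $f_0$ by a factor in $[1,1+h]$ so that $f_0/f_1$ becomes an integer power of $1+h$. Put the removed mass, which is at most $h$, on a new symbol with $f_1=0$. Tildes refer to this rounded instance.

Apart from $0$ and $1$, its beliefs lie on a lattice in log-odds. At any prices of at least $c$, sampling outside $I_i$ is suboptimal, because it costs more than perfect information is worth. The interval $I_i$ contains polynomially many lattice points, each of polynomial bit length. Thus (6) becomes a polynomial-size linear program in the expected state-action counts. Its solution gives the plans, and its multipliers give admissible prices as in Appendix B.

*The policy.* View a policy as a map from observations to actions. It takes fewer than $L$ observations, and its realized utility lies in an interval of length $3RNL$. By coupling, its expected utilities in the two instances differ by at most $3RNL^2h\le\min\{\bar r,1\}/2$. Run Algorithm 1 for the rounded instance on the true observations. Its loss is at most $\bar r(L-1)+\bar r=\bar rL$.

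*The thresholds.* Use the computed prices in both instances. If $v$ is convex and satisfies (5), then $\hat v$ is $L\bar r$-Lipschitz in its first argument. Indeed, its derivative $v(\omega)+(1-\omega)v'(\omega)$ lies in $[0,v(1)]$. So $|\mathcal Pv-\tilde{\mathcal P}v|\le2hL\bar r$.

Telescope the value function of either instance along an optimal plan of the other, using $\mathbb En\le L\bar r/\kappa$. This shows that $|W_k-\tilde W_k|$ and $|S_k-\tilde S_k|$ are at most $4hR^3L^3\le1/(2N)$.

Therefore $\Gamma(z_0)\le2RL+1\le3RL$ in the true instance, and the proof of Theorem 2 applies to these prices. Also $|H-\tilde H|\le1$ and $\tilde H(\tilde b_0)=0$, so Lemma 5 gives $|b_0-\tilde b_0|\le C\log L/L$. Finally, solving (4) on a log-odds lattice is another polynomial-size linear program, and it locates $\tilde b_0$ to within $h$. ∎
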